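# Median-and-Reset Observers in Redundant Coordinates Secure Every Securable Linear Plant of Spectral Radius at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Niazi, Liu, Mo and Johansson estimate the state of a linear plant under attacks on a changing set of at most $p$ sensors. They run one observer per sensor, take coordinate-wise medians, and reset the observers that stray. Their guarantee rests on a gain condition that already fails for an undamped oscillator. We ask which plants this architecture can secure when the coordinates of the median are free and may outnumber the states. Call a system securable if some estimator has bounded error under bounded noise. We prove that contractive single-sensor observers exist for every securable choice of sensors and $p$ if and only if the system matrix has spectral radius at most one, or has just one eigenvalue of modulus at least one, counted with multiplicity. For a given system with $2p+1$ sensors, or with any number if observers may read groups of sensors, existence is decided by one number, the reset radius. When this radius is at least one, no observer of any dimension can both keep attacks out of its memory and uniformly forget its initial state. The number of coordinates may have to be exponential in the state dimension.

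## 1. Introduction

An attacker who moves between sensors eventually corrupts every observer that relies on a fixed sensor. Li et al. (2022) respond by resetting the local observers to their median. A reset removes the effect of the attack, but it also discards the history of the local observer. This paper determines when that loss matters.

For a fixed attacked set, solvability is characterized by $2p$-sparse observability or detectability (Fawzi et al., 2014; Shoukry and Tabuada, 2016; Nakahira and Mo, 2018). Medians of local observers suffice when the unobservable subspaces of the sensors are spanned by subsets of one basis (Lee et al., 2020).

Work on a time-varying attacked set follows three lines. The first decodes a window of stored measurements. Chang et al. (2018) show that $2p$-sparse observability suffices for noise-free plants with distinct positive eigenvalues. The second modifies the correction step of a recursive observer, by saturation (He et al., 2022), switching (An and Yang, 2022), or a proximal map (Bako et al., 2024). For $\|A\|_2\ge1$, the feasibility condition of He et al. requires every $m-2p$ of the $m$ sensors to determine the state from one sample.

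The third line is the reset scheme of Li et al. (2022), the closest work to ours. They assume $2p$-sparse observability, an accurate initial estimate, and a *cyclic* matrix $A$, meaning that all eigenvalues have geometric multiplicity one. By their proposition on the existence of gains, they also need

$$\min_{L_i}\ \sigma_{\max}(\tilde A_i-L_i\tilde C_i)<\frac1{2\sqrt{n_i}+1}\quad\text{for every sensor } i, \tag{1}$$

where $(\tilde A_i,\tilde C_i)$ is the $n_i$-dimensional subsystem seen by sensor $i$, in Jordan coordinates. The left side is at least the second singular value of $\tilde A_i$. For diagonal $A$, condition (1) therefore forbids any sensor to see two modes of modulus $0.27$ or more.

We replace (1) by exact conditions. The contributions are the following.

- **Plants for which resetting loses nothing.** If $A$ has spectral radius at most one, then every securable system has a contractive median-and-reset estimator with one observer per sensor. Jordan blocks and repeated eigenvalues are allowed, and convergence is global. The only other matrices with this property are those with a single eigenvalue of modulus at least one (Theorem 5).
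- **The limit for a given system.** If local observers may read groups of sensors, a contractive design exists exactly when the reset radius is below one. The same condition is necessary for two broad classes of nonlinear observers (Theorem 4).
- **Size.** Some plants need exponentially many coordinates (Proposition 7). For a planar spiral with $2p+1$ equally spaced sensors, we give a design of optimal rate with $2p+1$ coordinates (Section 5).

Several tools are borrowed. Observers in redundant coordinates that contract in the maximum norm were used for switching systems with a known mode by Blanchini et al. (2009). Our set iteration is of the kind described by Blanchini and Miani (2008), and the infimum over norms follows Rota and Strang (1960). Chong et al. (2015) compare observers on sensor subsets of sizes $m-p$ and $m-2p$.

Section 2 states the problem, and Section 3 reduces observer design to convex geometry. Section 4 contains the algorithm and the main results. Section 5 solves an example, and Section 6 lists what remains open.

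*Notations:* The sensor set is $\mathcal I=\{1,\dots,m\}$. For $S\subseteq\mathcal I$, $C_S$ and $y_S$ consist of the rows indexed by $S$. We write $\|a\|_0$ for the number of nonzero entries, $\operatorname{sr}(A)$ for the spectral radius, and $H^\dagger$ for the pseudoinverse. A *body* is a nonempty compact convex set $K=-K$, possibly with empty interior.

## 2. Problem Formulation

The plant is

$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k)+a(k),$$

with $x(k)\in\mathbb R^n$, $y(k)\in\mathbb R^m$, $\|w(k)\|_2\le\mathcal B_w$ and $\|v(k)\|_2\le\mathcal B_v$. The attack $a(k)$ is arbitrary on an unknown set $\mathcal C(k)$ of at most $p$ sensors and is zero elsewhere. Throughout, $\mathcal B_w>0$, $p\ge1$ and $m\ge2p+1$.

**Definition 1 (Securable system).** A causal estimator is *secure* if, for bounded initial error, $\|\hat x(k)-x(k)\|_2$ is bounded uniformly over time, noises and attacks. The triple $(A,C,p)$ is *securable* if it has a secure estimator. ⋄

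The system is *$2p$-sparse observable* (*detectable*) if $(A,C_S)$ is observable (detectable) whenever $|S|=m-2p$.

**Definition 2 (Voting family).** A family $\mathcal F$ of nonempty subsets of $\mathcal I$, called groups, is a *voting family* if every set of $2p$ sensors is disjoint from some group. A *median family* consists of $2p+1$ singletons. The *full family* consists of all sets of size $m-2p$. ⋄

For $m=2p+1$, the full family is the only median family.

**Definition 3 (Design).** A *design* consists of a matrix $H\in\mathbb R^{N\times n}$ of rank $n$ with rows $h_j$, voting families $\mathcal F_1,\dots,\mathcal F_N$, and row vectors $M_{jS},L_{jS}$ satisfying

$$h_jA=M_{jS}H+L_{jS}C_S,\qquad 1\le j\le N,\quad S\in\mathcal F_j. \tag{2}$$

Its *rate* is $\mu=\max_{j,S}\|M_{jS}\|_1$, where $\|\cdot\|_1$ is the sum of absolute entries. It is *contractive* if $\mu<1$. It is a *median design* if every $\mathcal F_j$ is a median family. ⋄

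Equation (2) lets group $S$ predict the coordinate $h_jx$ from $Hx$ and its own measurements. For a real Jordan matrix, the observers of Li et al. correspond to $H=I$, and (1) forces $\mu<1/2$. We allow any $H$, and we let a local observer read the fused values of coordinates on which it does not vote.

## 3. Preliminaries on Hidden States and Convex Traps

Define the set of *hidden states* by

$$\Sigma=\{u:\|Cu\|_0\le2p\}=\bigcup_{|S|=m-2p}\ker C_S .$$

If $u\in\Sigma$, then $Cu=a-a'$ for two $p$-sparse vectors. The states $x$ and $x+u$ can thus produce the same measurement. The next lemma is a version of the standard indistinguishability and window arguments (Fawzi et al., 2014; Chang et al., 2018).

**Lemma 1.**

(i) If some $u$ satisfies $A^ku\in\Sigma$ for all $k\ge0$ and $\inf_k\|A^ku\|_2>0$, then the system is not securable.

(ii) If, for some $\tau$, only $u=0$ satisfies $u,Au,\dots,A^{\tau-1}u\in\Sigma$, then the system is securable.

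**Proof.** See Appendix A. ∎

For a voting family, put $Z_{\mathcal F}=\bigcup_{S\in\mathcal F}\ker C_S$. Definition 2 gives $\Sigma\subseteq Z_{\mathcal F}$, with equality for the full family. A vector has at most $2p$ nonzero outputs exactly when every $2p+1$ of its outputs include a zero. Hence

$$\Sigma=\bigcap_{\mathcal F\text{ median}}Z_{\mathcal F}. \tag{3}$$

Given a nonempty class $\mathfrak F$ of voting families and a body $K$, define

$$\Phi(K)=\bigcap_{\mathcal F\in\mathfrak F}A\operatorname{conv}(K\cap Z_{\mathcal F}).$$

A *trap* for $\mathfrak F$ is a body $K\ne\{0\}$ with $K\subseteq\Phi(K)$. It describes a set of errors that is regenerated, by convex combination, from its part that the voters cannot see.

**Lemma 2.** A contractive design with all its families in $\mathfrak F$ exists if and only if there is no trap for $\mathfrak F$. Moreover, if $K$ is a trap and $U=\operatorname{span}K$, then $AU=U$ and every eigenvalue of $A|_U$ has modulus at least one.

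**Proof.** See Appendix B. ∎

## 4. Secure Estimation by Resetting

### 4.1 The Algorithm and Its Error Bound

**Algorithm 1.** Fix a design and a threshold $\gamma\ge0$. Set $z(0)=\eta_S^+(0)=H\hat x(0)$ for every group $S$. For $k=0,1,\dots$, perform three steps.

1. *Update.* For each $j$ and $S\in\mathcal F_j$, set
$$[\eta_S(k+1)]_j=M_{jS}\,\eta_S^+(k)+L_{jS}\,y_S(k).$$
2. *Fusion.* Set $\hat x(k+1)=H^\dagger z(k+1)$, where
$$z_j(k+1)=\max_{P\subseteq\mathcal I,\ |P|=p}\ \ \min_{S\in\mathcal F_j,\ S\cap P=\emptyset}[\eta_S(k+1)]_j. \tag{4}$$
For $S\notin\mathcal F_j$, fill in $[\eta_S(k+1)]_j=z_j(k+1)$.
3. *Reset.* If $\|\eta_S(k+1)-z(k+1)\|_\infty>\gamma$, set $\eta_S^+(k+1)=z(k+1)$. Otherwise set $\eta_S^+(k+1)=\eta_S(k+1)$.

For a median family, (4) is the median of $2p+1$ numbers.

If step 1 runs at the sensors, the attacker may control its result too. An *overwriting attack* may replace the output of step 1 for every group that meets $\mathcal C(k)$. Steps 2 and 3 remain trusted.

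**Theorem 3.** For a contractive design and any finite $\gamma\geq 0$, Algorithm 1 is secure, even against overwriting attacks. With $b=\max_{j,S}(\|h_j\|_2\mathcal B_w+\|L_{jS}\|_2\mathcal B_v)$,

$$\|z(k)-Hx(k)\|_\infty\le\mu^k\|z(0)-Hx(0)\|_\infty+\frac{\mu\gamma+b}{1-\mu}.$$

**Proof.** Write $E(k)$ for the left side. Step 3 gives $\|\eta_S^+(k)-Hx(k)\|_\infty\le E(k)+\gamma$ for every group.

Choose $P^*\supseteq\mathcal C(k)$ of size $p$, and call a group good if it avoids $P^*$. For a good $S\in\mathcal F_j$, equation (2) gives

$$[\eta_S(k+1)]_j-h_jx(k+1)=M_{jS}\big(\eta_S^+(k)-Hx(k)\big)+L_{jS}v_S(k)-h_jw(k).$$

The modulus of this error is at most $\mu(E(k)+\gamma)+b$.

Taking $P=P^*$ in (4) shows that $z_j$ is at least the smallest good value. For every $P$, some group avoids $P\cup P^*$, so $z_j$ is at most the largest good value. Therefore

$$E(k+1)\le\mu\big(E(k)+\gamma\big)+b, \tag{5}$$

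and the bound follows by iteration. ∎

**Remark 1.** Li et al. also prove that benign sensors never trigger their detector. We do not claim this property, and (5) does not need it. ⋄

### 4.2 The Exact Condition for a Given System

**Definition 4 (Reset radius).** The *reset radius* $\rho$ of $(A,C,p)$ is the infimum of all $\lambda>0$ for which some norm on $\mathbb R^n$ satisfies

$$\|Au\|\le\lambda\|u\|\qquad\text{for all }u\in\Sigma. \tag{6}$$

⋄

To show that $\rho$ limits more than Algorithm 1, consider a general observer $\xi(k+1)=f(\xi(k),y(k))$. Here $\xi$ lies in a normed space $X$ of any dimension, and $f$ need not be continuous. The state $\xi$ is meant to track $Tx$, for an injective linear map $T:\mathbb R^n\to X$.

**Definition 5 (Clean and forgetful observers).** The observer is *clean* if

$$\beta:=\sup\{\|f(Tx,Cx+a)-TAx\|:x\in\mathbb R^n,\ \|a\|_0\le p\}<\infty .$$

It is *forgetful* if there are constants $c$, $\tau\ge1$ and $R>R'>0$ with two properties:

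- $\|f(\xi,y)-f(\xi',y)\|\le c(1+\|\xi-\xi'\|)$ for all $\xi,\xi',y$.
- Two copies that start at distance at most $R$, and receive the same arbitrary inputs, are at distance at most $R'$ after $\tau$ steps. ⋄

Cleanness is the purpose of a reset: one attack, however large, leaves only a bounded trace in a correct memory. A buffer of recent measurements is forgetful but not clean. The open-loop predictor of an unstable plant is clean but not forgetful.

**Theorem 4.** The reset radius is the infimum of the rates of all designs. The following are equivalent.

(a) $\rho<1$.

(b) A contractive design exists. It can be chosen to use only the full family.

(c) A clean and forgetful observer exists.

(d) Some observer has a nonempty bounded convex invariant error set $E\subseteq X$. That is, $\xi-Tx\in E$ implies $f(\xi,Cx+v+a)-T(Ax+w)\in E$ for all admissible $w,v,a$.

If $m=2p+1$, they are also equivalent to the following.

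(e) Some median design, contractive or not, and some threshold $\gamma$ make Algorithm 1 secure against overwriting attacks.

**Proof.** *Rates, and (a)⇔(b).* Take a design of rate $\mu$ and $u\in\Sigma$. Each $\mathcal F_j$ contains a group with $C_Su=0$, so (2) gives $|h_jAu|\le\mu\|Hu\|_\infty$. Using the norm $\|H\cdot\|_\infty$ in (6) shows that $\rho\le\mu$.

A trap for the full family is a body $K\neq\{0\}$ with

$$K\subseteq A\operatorname{conv}(K\cap\Sigma). \tag{7}$$

If (6) holds with $\lambda<1$, then maximizing the norm over both sides of (7) gives a contradiction. Lemma 2 then gives a contractive design. Applying this to $A/\lambda$ for any $\lambda>\rho$, and rescaling $M$ and $L$, gives a design for $A$ of rate below $\lambda$.

*(b) implies (c), (d) and (e).* Take $\gamma=0$, $\xi=z$ and $T=H$. Maxima and minima are nonexpansive in the maximum norm, so $f(\cdot,y)$ is $\mu$-Lipschitz for every $y$. The noise-free case of (5) gives $\beta=0$. By (5), the cube of radius $b/(1-\mu)$ is invariant. Theorem 3 gives (e).

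For the converses, suppose that (b) fails. Lemma 2 gives a body $K\ne\{0\}$ satisfying (7). Scale it so that $\|u\|_2\le\mathcal B_w$ on $K$, and put $U=\operatorname{span}K$.

*(c) fails.* Suppose that a clean and forgetful observer exists. Let $d_k(\xi,\xi')$ be the supremum, over common input sequences, of the distance after $k$ steps between copies started at $\xi$ and $\xi'$. This is a pseudometric. For suitable constants $c_k$,

$$d_k(\xi,\xi')\le c_k(1+\|\xi-\xi'\|),\qquad d_k\big(f(\xi,y),f(\xi',y)\big)\le d_{k+1}(\xi,\xi').$$

For $u\in U$, define

$$g_k(u)=\sup_{x\in U}d_k\big(T(x+u),Tx\big),\qquad q_k(u)=\limsup_{t\to\infty}\frac{g_k(tu)}t .$$

The function $g_k$ is even and subadditive, with at most linear growth. So $q_k$ is a seminorm on $U$, and $q_0(u)=\|Tu\|$. Cutting the segment from $Tx$ to $T(x+u)$ into pieces of length at most $R$ gives $g_\tau(u)\le(1+\|Tu\|/R)R'$. Hence $q_\tau\le(R'/R)q_0$.

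If $u\in U\cap\Sigma$, then $x$ and $x+u$ admit a common attacked measurement. Cleanness gives

$$d_k\big(TA(x+u),TAx\big)\le d_{k+1}\big(T(x+u),Tx\big)+2c_k(1+\beta).$$

Take the supremum over $x\in U$, using $AU=U$. Then replace $u$ by $tu$, divide by $t$, and let $t\to\infty$. This gives $q_k(Au)\le q_{k+1}(u)$.

By (7) and convexity of $q_k$, we get $\max_Kq_k\le\max_Kq_{k+1}$. Thus

$$0<\max_Kq_0\le\max_Kq_\tau\le(R'/R)\max_Kq_0,$$

which is impossible.

*(d) fails.* Suppose that $E$ exists. The set $D=\{u:Tu\in E-E\}$ is bounded and convex, and contains $0$. Let $u\in D\cap\Sigma$, with $Tu=e-e'$ and $e,e'\in E$.

The observer state $\xi=e$ has its error in $E$ for both plant states $0$ and $u$. Give these states a common measurement, and process noises $0$ and $w\in K$ respectively. Invariance yields $Au+w\in D$.

Consequently, if $kK\subseteq D$, then

$$D\supseteq kA\operatorname{conv}(K\cap\Sigma)+K\supseteq(k+1)K .$$

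Induction from $k=0$ contradicts boundedness.

*(e) fails.* Take any median design and threshold, with $\hat x(0)=x(0)$ and $v=0$. Let $M_i$ be the matrix with rows $M_{j\{i\}}$. Fix any sequence of sensors $i_0,i_1,\dots$.

At time $k$, attack $p$ sensors other than $i_k$, including $i_{k+1}$ if it differs from $i_k$. Overwrite their local estimates with $\eta_{i_k}(k+1)$. A majority now agree, so

$$z(k+1)=\eta_{i_k}(k+1)=\eta^+_{i_{k+1}}(k+1).$$

The error $e=z-Hx$ therefore satisfies $e(k+1)=M_{i_k}e(k)-Hw(k)$.

Let $E_k$ be the convex hull of the values of $e(k)$ over all sensor sequences and noises. Equation (2) gives $M_iHu=HAu$ on $\ker C_i$, and these kernels have union $\Sigma$. So $kHK\subseteq E_k$ implies

$$E_{k+1}\supseteq kHA\operatorname{conv}(K\cap\Sigma)+HK\supseteq(k+1)HK .$$

Since $\hat x-x=H^\dagger e$, for each $k$ some run has $\|\hat x(k)-x(k)\|_2\ge k\max_{u\in K}\|u\|_2$. ∎

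### 4.3 Plants for Which Resetting Loses Nothing

A trap need not contain a trajectory that stays hidden, because the convex hull in (7) adds states outside $\Sigma$. Resetting can therefore fail on a securable system. Our main result identifies the matrices $A$ for which this never happens, even with single-sensor observers.

**Theorem 5.** For a real square matrix $A$, the following are equivalent.

(i) For every $C$ and $p$ such that $(A,C,p)$ is securable, a contractive median design exists.

(ii) Either $\operatorname{sr}(A)\le1$, or exactly one eigenvalue of $A$, counted with algebraic multiplicity, has modulus at least one.

If $A$ is cyclic and (ii) fails, then there are $p$ and a matrix $C$ with $2p+1$ rows for which the system is $2p$-sparse observable and securable, but $\rho\ge1$.

**Proof.** Assume (ii), and suppose that $(A,C,p)$ has no contractive median design. We show that it is not securable.

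Lemma 2 gives a trap $K$ for the class of median families. Let $U=\operatorname{span}K$ and $A_U=A|_U$. For every median family $\mathcal F$,

$$A_U^{-1}K\subseteq\operatorname{conv}(K\cap Z_{\mathcal F})\subseteq K. \tag{8}$$

Suppose first that $\operatorname{sr}(A)\le1$. By Lemma 2, all eigenvalues of $A_U$ have modulus one, so $|\det A_U|=1$. The outer sets in (8) are then nested convex bodies of the same positive volume in $U$. Both inclusions are therefore equalities.

The equality $K=\operatorname{conv}(K\cap Z_{\mathcal F})$ puts every extreme point of $K$ in $Z_{\mathcal F}$. By (3), every extreme point lies in $\Sigma$. The equality $AK=K$ shows that $A$ permutes the extreme points. These points lie on the relative boundary of $K$, so they are bounded away from zero. Lemma 1(i) applies to any one of them.

In the other case of (ii), Lemma 2 forces $U$ to be a line, spanned by an eigenvector $u$ whose eigenvalue has modulus at least one. By (8), $u$ lies in every $Z_{\mathcal F}$, and hence in $\Sigma$. Lemma 1(i) applies again.

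Appendix C proves the converse and the last assertion. ∎

The next corollary gives a class of plants on which the condition for fixed attacks is all that resetting needs.

**Corollary 6.** Suppose that $\operatorname{sr}(A)\le1$, and that no quotient of two distinct eigenvalues of modulus one is a root of unity. Then a contractive median design exists if and only if the system is $2p$-sparse detectable.

**Proof.** Detectability is necessary for security even against a fixed attacked set (Nakahira and Mo, 2018).

Conversely, suppose that no such design exists. The preceding proof gives a body $K$ with $AK=K$, and a nonzero $u\in U=\operatorname{span}K$ whose orbit stays in $\Sigma$. All positive and negative powers of $A_U$ are uniformly bounded. So $A_U$ is diagonalizable over $\mathbb C$, with eigenvalues of modulus one. Write $u=\sum_\lambda u_\lambda$ in its eigenspaces.

Color each $k\ge0$ by a set $S$ of size $m-2p$ with $C_SA^ku=0$. Every finite coloring of the nonnegative integers contains arbitrarily long monochromatic arithmetic progressions (van der Waerden, 1927). Hence there are $S$, $k_0$ and $d\ge1$ with

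$$\sum_\lambda(\lambda^d)^l\,\lambda^{k_0}C_Su_\lambda=0,\qquad l=0,\dots,n-1 .$$

The numbers $\lambda^d$ are distinct, so this Vandermonde system gives $C_Su_\lambda=0$ for all $\lambda$. Some $u_\lambda$ is nonzero, and thus $(A,C_S)$ is not detectable. ∎

**Remark 2.** Let $A=e^{FT_s}$, where $F$ has no eigenvalue with positive real part. The spectral hypotheses of Corollary 6 then hold for all but countably many sampling periods $T_s>0$. This covers integrator chains, undamped oscillators and linearized swing equations. ⋄

### 4.4 The Number of Coordinates

Once $H$ and the families are fixed, minimizing the rate subject to (2) is a linear program. The main cost is the size of $H$.

**Proposition 7.**

(i) For $\lambda>\rho$ and $0<\varepsilon<1$, there is a design using the full family with rate at most $\lambda/(1-\varepsilon)$ and $N\le(1+2/\varepsilon)^n$.

(ii) For each $n$, there is $C\in\mathbb R^{10n\times n}$ such that $(I,C,4n)$ is securable and every contractive median design has $N\ge\frac12e^{n/8}$.

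**Proof.** See Appendix D. ∎

## 5. An Exactly Solvable Example

Let $m=2p+1$, $\alpha=\pi/(2m)$, $\phi_i=2i\alpha$ and $c(\phi)=(\cos\phi,\ \sin\phi)$. Consider

$$A=r\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad C_i=c(\phi_i),\qquad r>0,\quad0<\theta<2\alpha .$$

The set $\Sigma$ consists of $m$ equally spaced lines, spanned by $u_i=c(\phi_i+\pi/2)^\top$. The matrix $A$ maps none of them into $\Sigma$. By Lemma 1(ii), the system is securable for every $r$. We claim that

$$\rho=\frac{r\cos\alpha}{\cos(\theta-\alpha)} . \tag{9}$$

For the lower bound, use the identity

$$r\sin(2\alpha)\,u_i=\sin(2\alpha-\theta)\,Au_i+\sin\theta\,Au_{i-1},$$

where $u_0=-u_m$. Given a norm satisfying (6), choose $i$ maximizing $\|u_i\|$. The triangle inequality gives $r\sin2\alpha\le2\lambda\sin\alpha\cos(\theta-\alpha)$, as required.

For the upper bound, take $N=m$ and $h_j=c(\phi_j+\theta)$, noting that $h_{j+m}=-h_j$. With $\delta=\theta-\alpha$, we have $h_jA=rC_j$ and $h_{i+p}=c(\phi_i+\pi/2+\delta)$. Therefore

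$$h_jA=\frac r{\cos\delta}\Big[\sin(\phi_j-\phi_i)\,h_{i+p}+\cos(\phi_j-\phi_i-\delta)\,C_i\Big].$$

This is (2) for a median design. Since $\max_{i,j}|\sin(\phi_j-\phi_i)|=\cos\alpha$, its rate equals (9).

For three sensors, $p=1$ and $\theta=\pi/6$, the conditions compare as follows.

| Requirement | Admissible growth factor |
|---|---|
| Condition (1) | $r<1/(2\sqrt2+1)\approx0.26$ |
| Any of (a)–(e) in Theorem 4 | $r<2/\sqrt3\approx1.15$ |
| Existence of a secure estimator | every $r$ |

Faster sampling does not close the last gap. Put $r=e^{\sigma T_s}$ and $\theta=\omega T_s$ with $\omega>0$. Then $\log\rho$ is strictly convex in $T_s$, tends to zero as $T_s\to0$, and has initial slope $\sigma-\omega\tan\alpha$. If $\sigma\ge\omega\tan\alpha$, then $\rho>1$ for all $0<T_s<2\alpha/\omega$.

At the excluded value $\theta=2\alpha$, with $r=1$, the matrix $A$ permutes the hidden lines. The system is $2p$-sparse observable but, by Lemma 1(i), not securable. The hypothesis on roots of unity in Corollary 6 thus cannot be dropped.

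## 6. Concluding Remarks

With suitable redundant coordinates, resetting to the median secures every securable plant that has no exponentially growing mode. For a cyclic plant with an exponentially growing mode and a second nondecaying mode, some securable sensor configuration admits no clean and forgetful observer.

Two questions remain open. First, Proposition 7(ii) uses a repeated eigenvalue, and we do not know how small a design can be for well-conditioned cyclic plants. Second, Theorem 4(e) concerns overwriting attacks and $2p+1$ sensors. It does not exclude a noncontractive design that is secure when $\rho\ge1$ and only measurements are attacked.

## Appendix A. Proof of Lemma 1

(i) Set $s_0=0$, $s_{k+1}=s_k+\mathcal B_w/\|A^{k+1}u\|_2$ and $x(k)=s_kA^ku$. This is an admissible trajectory in $\Sigma$ starting at zero.

If $A^ku$ is unbounded, then so is $x(k)$, because $s_k\ge s_1>0$ for $k\geq1$. If $A^ku$ is bounded, then $s_k\to\infty$, and $x(k)$ is again unbounded.

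Split $Cx(k)=a(k)-a'(k)$ into $p$-sparse vectors. The zero trajectory under attack $a$ and the trajectory $x$ under attack $a'$ give identical measurements. No estimate stays within a bounded distance of both.

(ii) For any sets $S_0,\dots,S_{\tau-1}$ of size $m-2p$, the matrix obtained by stacking the $C_{S_l}A^l$ is injective.

Consider two admissible runs with the same measurements on a window of length $\tau$. At each time, at least $m-2p$ sensors are unattacked in both. One of these finitely many injective matrices therefore maps the difference of the states at the start of the window to a vector of size $O(\mathcal B_w+\mathcal B_v)$. The two states differ by $O(\mathcal B_w+\mathcal B_v)$ throughout the window.

It suffices to output any state consistent with the last $\tau$ measurements, using open-loop prediction until the first window is complete. ∎

## Appendix B. Proof of Lemma 2

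*The span of a trap.* A trap satisfies $K\subseteq AK$. Thus $U\subseteq AU$, and comparing dimensions gives $AU=U$. The inverse of $A|_U$ maps $K$ into itself, so its eigenvalues have modulus at most one.

*A contractive design excludes traps.* Suppose that $K$ is a trap, and put $s=\max_{u\in K}\|Hu\|_\infty>0$. By (2), $|h_jAu|\le\mu s$ on $K\cap Z_{\mathcal F_j}$, and hence on its convex hull. The trap inclusion gives $|h_ju|\le\mu s$ on $K$ for all $j$. So $s\le\mu s$, a contradiction.

*Without traps, a contractive design exists.* The map $\Phi$ is monotone and takes bodies to bodies. If bodies $K_l$ decrease to $K$, then $\Phi(K_l)$ decreases to $\Phi(K)$. To see this, fix $\mathcal F$ and write a point of $\bigcap_l\Phi(K_l)$ as $A$ times a convex combination of $n+1$ points of $K_l\cap Z_{\mathcal F}$. Then pass to a convergent subsequence of the points and weights.

Let $B$ be the unit ball. For $\varepsilon>0$, define

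$$K_0^\varepsilon=B,\qquad K_{l+1}^\varepsilon=B\cap\big(\Phi(K_l^\varepsilon)+\varepsilon B\big).$$

These bodies decrease in $l$ and increase in $\varepsilon$. Their limits in $l$ satisfy

$$K^\varepsilon=B\cap\big(\Phi(K^\varepsilon)+\varepsilon B\big).$$

Letting $\varepsilon\downarrow0$ shows that $K^0=\bigcap_\varepsilon K^\varepsilon$ satisfies $K^0\subseteq\Phi(K^0)$. There is no trap, so $K^0=\{0\}$. By compactness, $K:=K^\varepsilon$ lies in the interior of $B$ for some $\varepsilon>0$.

The convex set $\Phi(K)+\varepsilon B$ contains zero and misses $\partial B$, so it lies in $B$. Hence $K=\Phi(K)+\varepsilon B$. In particular, $K$ is the unit ball of a norm $\|\cdot\|_K$, and $\Phi(K)$ misses $\partial K$.

Each $u\in\partial K$ thus lies outside $A\operatorname{conv}(K\cap Z_{\mathcal F})$ for some $\mathcal F\in\mathfrak F$. Strict separation gives a row $h$ with

$$hu>1>\max_{x\in K\cap Z_{\mathcal F}}|hAx| .$$

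Finitely many of the open sets $\{x:hx>1\}$ cover $\partial K$. Let $h_j$ and $\mathcal F_j$ be the corresponding rows and families. Then $\|Hx\|_\infty\ge\|x\|_K$, so $H$ has rank $n$. For some $\mu<1$,

$$|h_jAx|\le\mu\|Hx\|_\infty\qquad\text{for all }j,\ S\in\mathcal F_j,\ x\in\ker C_S. \tag{B.1}$$

By the Hahn–Banach theorem, the functional $Hx\mapsto h_jAx$ on $H\ker C_S$ extends to a row $M_{jS}$ with $\|M_{jS}\|_1\le\mu$. The row $h_jA-M_{jS}H$ vanishes on $\ker C_S$, so it has the form $L_{jS}C_S$. This is (2). ∎

## Appendix C. Completion of the Proof of Theorem 5

Suppose that (ii) fails. Then one eigenvalue has modulus above one, and a second has modulus at least one. We first construct an invariant subspace $U$, a body $K$ spanning $U$, and rows $C_i$ with

$$A_U^{-1}K\subseteq\operatorname{conv}\Big(K\cap\bigcup_i\ker C_i\Big). \tag{C.1}$$

The inclusion will persist under small perturbations of the rows.

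*Case 1: at least two eigenvalues have modulus above one.* There is an invariant real plane $U$ on which both eigenvalues have modulus above one. Give it a Euclidean norm with $\kappa=\|A_U^{-1}\|<1$, and let $K$ be the unit disc.

Choose rows whose kernels meet $U$ in lines with consecutive angles below $2\arccos\kappa$. The polygon on the right of (C.1) contains $\kappa K$, which contains $A_U^{-1}K$. The condition on the angles is open.

*Case 2: exactly one eigenvalue $\lambda$ has modulus above one.* It is real, with an eigenvector $e$. An eigenvalue of modulus one gives an invariant line or plane $U_0$, on which $A$ is an isometry for some Euclidean norm. Put

$$U=\mathbb Re\oplus U_0,\qquad K=\{se+u:|s|\le|\lambda|,\ u\in U_0,\ \|u\|\le1\}.$$

For a unit vector $u\in U_0$, the vectors $e+u$ and $|\lambda|e+u$ are independent. Some row therefore takes strictly opposite signs on them. By compactness, finitely many rows serve all unit $u$, and they still do after a small perturbation.

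For each unit $u$, the set $K\cap\bigcup_i\ker C_i$ thus contains a point $se+u$ with $s\ge1$. Applying this to $-u$ and changing sign gives such a point with $s\le-1$. The convex hull contains $\{se+u:|s|\le1,\|u\|\le1\}=A_U^{-1}K$.

*Cyclic $A$.* Add rows until their number $m$ is odd and at least three, and set $p=(m-1)/2$. Then $\Sigma=\bigcup_i\ker C_i$, so (C.1) gives (7). By Lemma 2 and Theorem 4, $\rho\ge1$.

For each word $(i_0,\dots,i_{n-1})\in\mathcal I^n$, the determinant with rows $C_{i_l}A^l$ is a polynomial in $C$. Since $A$ is cyclic, some real row $c$ makes $(A,c)$ observable. The polynomial is nonzero when all rows equal $c$.

An arbitrarily small perturbation of $C$ therefore makes all these determinants nonzero, while preserving (C.1). Lemma 1(ii), with $\tau=n$, gives securability. The constant words give $2p$-sparse observability. This proves the last assertion of the theorem.

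*General $A$.* We choose $p$ and rows on $U$, and extend the rows to $\mathbb R^n$. We then append $2p+1$ copies of each element of a basis of the rows that vanish on $U$. The hidden set of the resulting system equals that of the system on $U$.

If $A_U$ is cyclic, use the construction just given for $A_U$. Both (7) and the hypothesis of Lemma 1(ii) carry over to $\mathbb R^n$, so (i) fails.

Otherwise we are in Case 1, with $A_U=\lambda I$ and $|\lambda|>1$. Choose $p$ with $\cos(\pi/(2p+2))\ge1/|\lambda|$, and take $2p+2$ rows on $U$ with equally spaced kernels. Then $\Sigma=\{0\}$, so the system is securable.

A median family either contains an appended row, which vanishes on $U$, or contains all but one of these $2p+2$ rows. In both cases,

$$\operatorname{conv}(K\cap Z_{\mathcal F})\supseteq\cos\!\Big(\frac{\pi}{2p+2}\Big)K\supseteq A_U^{-1}K .$$

The disc is therefore a trap for the median families, and (i) fails by Lemma 2. ∎

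## Appendix D. Proof of Proposition 7

(i) Take a norm satisfying (6). Let the rows of $H$ form a maximal $\varepsilon$-separated subset of the dual unit sphere. Comparing volumes gives $N\le(1+2/\varepsilon)^n$, and maximality gives $\|Hx\|_\infty\ge(1-\varepsilon)\|x\|$. Thus (B.1) holds for the full family with $\mu=\lambda/(1-\varepsilon)$. The last paragraph of Appendix B supplies the gains.

(ii) A spherical cap of angular radius $\pi/3$ has normalized measure at most $e^{-n/8}$ (Ball, 1997, Lemma 2.2). A maximal packing therefore contains $\lceil e^{n/8}\rceil$ unit vectors with pairwise angles at least $\pi/3$. These vectors form at most $e^{n/4}$ pairs.

Draw $10n$ independent standard Gaussian rows. Each takes opposite signs on a given pair with probability at least $1/3$. By Hoeffding's inequality, the probability that at most $2n$ rows do so is at most $e^{-16n/45}$.

Since $16/45>1/4$, there is a matrix $C$ that separates every pair by more than $2n$ rows. We may also require every $n$ rows to be independent, as this holds almost surely. With $p=4n$, we then have $\Sigma=\{0\}$, and the system is securable.

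Take a contractive median design. The $2N$ convex sets

$$\{x\ne0:\ \pm h_jx=\|Hx\|_\infty\}$$

cover $\mathbb R^n\setminus\{0\}$. On such a set, no $C_i$ with $\{i\}\in\mathcal F_j$ vanishes. Otherwise (2), with $A=I$, would give $|h_jx|<\|Hx\|_\infty$.

So $8n+1$ rows have constant sign on each set, and each set contains at most one of the chosen unit vectors. Hence $2N\ge e^{n/8}$. ∎
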